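# Sign Freezing in Federated Learning with Differential Parameter Dropout

Claude

*Autonomous unpublished manuscript*

**Abstract**—In FedDD, each client uploads the channels with the largest importance index $\|\Delta W\,(W+\Delta W)/W\|$. As the learning rate tends to zero, this index becomes equivalent to the usual Top-$k$ index $\|\Delta W\|$. We ask whether the two rules then learn the same model, and show that they do not. The extra factor acts as a logarithmic barrier around every coordinate hyperplane. Under Gaussian client heterogeneity and weak gradients, logarithmically many clients suffice to stop every weight of a large layer from ever changing sign, for any broadcast period. With a broadcast in every round and a convex loss, FedDD approaches the minimum over the orthant of its initialization, whereas Top-$k$ selection approaches the true minimum. For channels of $b$ weights and heterogeneity $\sigma$, the barrier withstands gradients of order $\sigma b^{-3/4}$, and this exponent is sharp. For noise redrawn in every round, we find the exact threshold above which sign changes eventually stop. For wide layers at 40% dropout, it is about $0.3\sqrt b$ clients.

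**Index Terms**—Federated learning, parameter dropout, parameter selection, implicit bias.

## 1 Introduction

Federated Learning (FL) trains one model on data held by many clients [2], and repeated model transmission is one of its main costs. A standard remedy is to upload only the parameters that changed most [3]. This is Top-$k$ sparsification, called *delta selection* in [1].

Feng *et al.* [1] proposed FedDD, which gives each client its own dropout rate and ranks parameters by a new importance index. The index multiplies each update by the ratio of the new weight to the old one. This ratio is $1+O(\eta)$ at learning rate $\eta$, so it looks like a minor correction. Their convergence bound supports that impression, because its residual error vanishes with $\eta$.

However, the ratio is singular at zero. It also favors an update that enlarges a weight over the opposite update. This raises two problems: 1) Which optimization problem does training with this index solve? 2) Does averaging over more clients remove the effect of the index?

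Our contributions are as follows.

- We decompose the mean upload exactly into a gradient term and a force pointing away from zero (Theorem 1).
- We prove that this force can freeze all signs forever, with channel-wise selection, differential dropout rates, any broadcast period and non-convex losses (Theorem 2). The convergence bound of [1] is therefore false as stated.
- We identify the problem that FedDD solves instead, namely minimization over the initial orthant. We also determine the order of the largest gradient that the barrier withstands (Theorem 3).
- We show that more clients strengthen the effect, and we locate the phase transition exactly (Theorem 4).

Earlier analyses of biased or masked updates bound the error or exhibit divergence [6]–[8]. The recent theory of sign persistence [5] covers a finite horizon, under a condition that returns to zero are rare. Our results identify the limit, and they hold for all time, at a constant learning rate and against a persistent opposing gradient.

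Section 2 gives the preliminaries and motivation, and Section 3 specifies the training process. Section 4 analyzes one selection step, and Section 5 states the convergence results. Section 6 evaluates the threshold, Section 7 reviews related work, and Section 8 concludes.

## 2 Preliminaries and Motivation

There are $N$ clients with equal data sizes, a common architecture and losses $F_n$. The objective is $F=\frac1N\sum_nF_n$. FedDD selects within each layer separately, so we study one layer. It has $K\ge2$ channels of $b$ weights each, and $d=Kb$.

Let $\sigma$ be the per-coordinate spread of the client gradients. We measure weights and updates in units of $\eta\sigma$:
$$w=\frac{W}{\eta\sigma},\qquad u=\frac{\Delta W}{\eta\sigma}.$$
Taking the channel norm to be Euclidean, the index of channel $k$ in these units is
$$I_k=\Big(\sum_{j\in k}q_{w_j}(u_j)^2\Big)^{1/2},\qquad q_w(x)=\Big|x+\frac{x^2}{w}\Big|.\tag{1}$$
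Delta selection is the case $1/w=0$.

The learning rate does not appear in (1). Reducing $\eta$ narrows the region in which the two rules differ, but does not weaken the difference there. A weight must pass through this region to change sign.

For example, take $b=1$ and the cut-off $y=0.524$, which corresponds to 40% dropout of standard Gaussian updates. At $w=4y$, the updates withheld are those in $[-2.53,\,0.43]$. If $u\sim\mathcal N(-0.7,1)$, the uploaded updates have mean about $+0.13$. The clients push the weight toward zero, and the server moves it away.

## 3 Overview of the Training Process

Client $n$ uploads $K_n=(1-D_n)K$ channels. We take the dropout rates to be fixed and independent of the data, with $D_0\le D_n\le1-D_0$ for some $D_0>0$. Put $p_n=1-D_n$. All clients start from $W^0$, and round $t$ has four steps.

**Step 1. Local training.** Client $n$ computes $\hat W_n^t=W_n^t+\eta\sigma u_n^t$, where $-\sigma u_n^t$ is its local gradient.

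**Step 2. Selection.** It uploads the $K_n$ channels with the largest index (1), evaluated at its local weights. Ties and zero denominators are resolved arbitrarily. We write $M_{n,k}^t$ for the upload indicator.

**Step 3. Aggregation.** Each channel of $W^t$ is the average of the uploaded copies. A channel that nobody uploads keeps its value.

**Step 4. Download.** If the broadcast period $h$ divides $t$, all clients adopt $W^t$. Otherwise client $n$ adopts $W^t$ on its uploaded channels and keeps $\hat W_n^t$ elsewhere.

Weight $j$ *changes sign* in round $t$ if $W_j^tW_j^{t-1}\le0$.

**TABLE 1. Further notation.**

| Notation | Meaning |
|---|---|
| $\varphi$, $f_b$ | Densities of $\mathcal N(0,1)$ and of the $\chi_b$ distribution |
| $\beta(\tau)$ | $3\tau^3f_b(\tau)/(b(b+2))$ |
| $\Theta_n$ | The $K_n$-th largest of $K-1$ independent $\chi_b$ variables |
| $\beta_n$ | $\mathbb E\,\beta(\Theta_n)$ |
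| $\alpha_n$ | $\mathbb E[\xi_1^2;\ \lVert\xi\rVert>\Theta_n]$, for an independent $\xi\sim\mathcal N(0,I_b)$ |

## 4 Analysis of Uploaded Parameter Selection

Suppose that client $n$ holds weights $w$ with no zero entry and draws $u\sim\mathcal N(e,I_d)$, where $\|e\|_\infty\le1$. Fix a weight $j$ in channel $k$, and let $M$ indicate that $k$ is uploaded. Let $\Theta$ be the $K_n$-th largest index among the other channels, and put
$$S=\sum_{i\in k\setminus\{j\}}q_{w_i}(u_i)^2,\qquad Y=\sqrt{(\Theta^2-S)_+}.$$
The variables $\Theta$, $S$ and $u_j$ are independent, and $M=\mathbf 1\{q_{w_j}(u_j)>Y\}$ almost surely. Write $\varphi_\pm(x)=\frac12[\varphi(x-e_j)\pm\varphi(x+e_j)]$.

**Theorem 1.** *We have*
$$\mathbb E[Mu_j]=a\,e_j+\operatorname{sgn}(w_j)\,\rho,\qquad \rho=\mathbb E\,\psi(Y),\tag{2}$$
*where the number $a$ and the function $\psi$ have the following properties.*

*(i) $a\le1$. For each $B\ge0$ there is $c_B>0$, depending only on $B$, with $\min(a,\mathbb EM)\ge c_B\,\mathbb P(Y\le B)$.*

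*(ii) $\psi(0)=0$ and $0\le\psi\le1$. If $|w_j|\ge1$, then $\psi(y)\le C|w_j|^{-1}(1+y)^{-4}$ with an absolute constant $C$.*

*(iii) $|w_j|\psi(y)-2y^3\varphi_+(y)\to0$ as $|w_j|\to\infty$, uniformly in $y\ge0$ and $e$.*

*(iv) $|w_j|\rho\to\beta_n$ as $e\to0$ and $\min_i|w_i|\to\infty$.*

*For delta selection, (2) and (i) hold with $\rho=0$.*

***Proof.*** By reflection, assume $w_j>0$. Write $q=q_{w_j}$ and $\pi(x)=\mathbb P(Y<q(x))$. Then
$$\mathbb E[Mu_j]=\int_0^\infty x[\pi(x)+\pi(-x)]\varphi_-(x)\,dx+\int_0^\infty x[\pi(x)-\pi(-x)]\varphi_+(x)\,dx.$$
Define $a$ as the first integral with $\varphi_-$ replaced by
$$\varphi_-(x)/e_j=\exp(-e_j^2/2)\,\varphi(x)\,\frac{\sinh(e_jx)}{e_j}\ \ge\ \frac{x\varphi(x)}2,$$
extended by continuity to $e_j=0$. The choice $\pi\equiv1$ gives $a=1$. Also $\pi(x)\ge\mathbb P(Y\le B)$ for $x>B$. This proves (i). For delta selection $\pi$ is even, so the second integral vanishes.

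Since $q(-x)\le q(x)$ for $x>0$, the second integral equals $\mathbb E\psi(Y)$, where
$$\psi(y)=\int_{Q_y}x\varphi_+(x)\,dx,\qquad Q_y=\{x>0:\ q(-x)\le y<q(x)\}.$$
Thus $\psi(0)=0$ and $0\le\psi\le\frac12\mathbb E|u_j|\le1$.

Let $w_j\ge1$. Every $x\in Q_y$ satisfies $y<x+x^2$. By Gaussian decay, the part of $Q_y$ in $[w_j/4,\infty)$ therefore contributes $O(w_j^{-2}(1+y)^{-4})$.

For $x<w_j/4$, membership in $Q_y$ means $|y-x|\le x^2/w_j$, up to endpoints. This part lies in $[4y/5,4y/3]$ and has measure at most $4y^2/w_j$, which proves (ii). For bounded $y$ and large $w_j$, it is an interval with endpoints $y\mp y^2/w_j+O(w_j^{-2})$. This proves (iii) on bounded sets, and (ii) extends it to all $y$.

By (iii) and bounded convergence, the limit in (iv) is $\mathbb E[2Y^3\varphi(Y)]$ at $e=1/w=0$. Condition on $\Theta=\tau$ and differentiate $\mathbb E[\xi_1^4;\|\xi\|\le\tau]$ in $\tau$. Polar coordinates give $\tau\beta(\tau)$, while conditioning on $\xi_2,\dots,\xi_b$ gives $\tau\,\mathbb E[2Y^3\varphi(Y)\mid\Theta=\tau]$. This proves (iv). ∎

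For a small $e=-\nabla F/\sigma$ and large $|w_i|$, the mean upload in the original units is thus approximately
$$-\eta\big[a\,\partial_jF-\beta_n\eta\sigma^2/W_j\big].$$
The second term is the derivative of the barrier $-\beta_n\eta\sigma^2\log|W_j|$.

## 5 Convergence Analysis

We use three models of the client gradients. In each, the vectors $\xi$ are independent and standard Gaussian in $\mathbb R^d$.

**Assumption 1** (fixed heterogeneity). $u_n^t=\xi_n+e_n^t$ with $\|e_n^t\|_\infty\le\gamma$. The terms $e_n^t$ are otherwise arbitrary. They may depend on all the $\xi_n$ and on the other layers.

**Assumption 2** (shifted losses). $F_n(W)=F(W)-\sigma\langle\xi_n-\bar\xi,W\rangle$, where $\bar\xi=\frac1N\sum_n\xi_n$.

**Assumption 3** (fresh noise). $u_n^t=\xi_n^t+e_n^t$, where $e_n^t$ is determined by earlier rounds and $\|e_n^t\|_\infty\le\gamma$.

Our results concern gradients that are small compared with $\sigma$. Noise-dominated updates occur in practice: the minibatch measurements of [4] give root-mean-square signal-to-noise ratios of roughly 0.1 to 0.2.

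**Theorem 2.** *Given $b$, $h$ and $D_0$, there are constants $R\ge4$, $K_0$ and $N_0$ with the following property. Suppose Assumption 1 holds with $\gamma=R^{-2}$. Let $\delta\in(0,1)$, $K\ge K_0$ and $N\ge N_0\log(K/\delta)$. With probability at least $1-\delta$, simultaneously for all $(e_n^t)$, all $\eta>0$ and all $W^0$ with $\min_j|W_j^0|\ge R\eta\sigma$, no weight ever changes sign.*

*Moreover, $|W_j^t|\ge R\eta\sigma$ and $|W_j^t-W_j^{t-1}|\le\eta\sigma$ for all $j$ and $t$, and every channel is uploaded by at least $D_0N/2$ clients in every round.*

The proof is in Appendix A. The last assertion shows that the freezing is not caused by neglected parameters. A union bound extends the theorem to several layers.

**Corollary 1.** *Theorem 2 of [1] is false as stated.*

***Proof.*** That theorem implies $\limsup_T\frac1T\sum_{t<T}\|\nabla F(W^t)\|^2=O(\eta)$. It assumes smoothness, bounded gradient dissimilarity and a bound $\epsilon$ on the relative squared error caused by masking.

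Take $h=1$, $F(W)=\sum_j\log\cosh(W_j+1)$, $W^0=\mathbf 1$, and the losses of Assumption 2 with $\sigma=2R^2$. For large $N$, fix a realization in the event of our Theorem 2 with $\|\bar\xi\|_\infty\le R^{-2}/2$. Then Assumption 1 holds, as do the first two assumptions of [1].

Let $\eta$ be small. In each coordinate, the masked and plain averages differ by at most $2\eta\sigma$, and the plain average is at least $(R-1)\eta\sigma$. So the third assumption holds with $\epsilon=4/(R-1)^2$. Yet all weights stay positive, so $\|\nabla F(W^t)\|^2\ge d\tanh^2(1)$ for every $t$. The initial dropout-free round of [1] only changes the starting point. ∎

The proof in [1, Appendix B] discards the terms linear in the masking error when it takes expectations. By Theorem 1, that error need not have mean zero. The next theorem describes what happens instead. Let $\Omega$ be the closed orthant containing $W^0$.

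**Theorem 3.** *Suppose Assumption 2 holds and $h=1$. There are positive constants $c_0,C_0,b_1$, depending only on $D_0$, such that the following holds for all $b\ge1$ and $K\ge2$.*

*(a) Let $\sup_W\|\nabla F(W)\|_\infty\le c_0\sigma b^{-3/4}$, let $W^0$ have no zero entry, and let $\zeta,\delta>0$. There are $N_1$ and $\eta_1$ such that for $N\ge N_1$, with probability at least $1-\delta$, no weight changes sign for any $\eta\le\eta_1$. If $F$ is also convex and $L$-smooth with bounded sublevel sets, then on the same event*
$$\min_\Omega F\le F(W^t)\le\min_\Omega F+\zeta\quad\text{for all large }t.$$

*(b) For the same convex losses, and with the same quantifiers, delta selection gives $F(W^t)\le\min_{\mathbb R^d}F+\zeta$ for all large $t$.*

*(c) Let $b\ge b_1$, let the dropout rates be equal, and let $W^0=\mathbf 1$. There is a linear $F$ with $\|\nabla F\|_\infty=C_0\sigma b^{-3/4}$ such that, for each $\eta\le b^{-1/4}/\sigma$, FedDD changes a sign with probability tending to 1 as $N\to\infty$.*

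The proof is in Appendix B. Suppose that the minimizer of $F$ is unique and has no zero entry. If the initial signs are independent and uniform, then $\Omega$ contains it with probability $2^{-d}$. In every other case, FedDD keeps an error that more rounds, more clients and a smaller learning rate do not remove.

With fresh noise, a fluctuation can carry a weight across the barrier. Averaging reduces the fluctuations but leaves the barrier intact. To quantify this, let $Z_n$ be a sum of independent Bernoulli$(p_{n'})$ variables over $n'\ne n$, and define
$$\mu=\sum_n\beta_n\,\mathbb E\frac1{1+Z_n},\qquad \nu=\sum_n\alpha_n\,\mathbb E\frac1{(1+Z_n)^2},\qquad \Lambda=\frac{2\mu}{\nu}.\tag{3}$$

**Theorem 4.** *Suppose Assumption 3 holds, $h=1$, and $W^0$ has no zero entry. Let $N\ge1$, $K\ge2$ and $b\ge1$ be arbitrary.*

*(a) If $0<\kappa<\Lambda-1$, there is a constant $C$, independent of $\eta,\sigma,\gamma,T$ and $W^0$, such that*
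$$\mathbb P(\text{a sign changes within }T\text{ rounds})\le C\sum_j\Big(\frac{\eta\sigma}{|W_j^0|}\Big)^{\kappa}+CT\gamma^{\kappa+2}.$$

*(b) Let $\gamma=0$. The total number of sign changes is almost surely finite if $\Lambda>1$, and almost surely infinite if $\Lambda<1$.*

The proof is in Appendix C. Far from zero and for $\gamma=0$, each weight has the drift-to-variance ratio of a Bessel process of dimension $1+\Lambda$. Under FedAvg or delta selection, it is instead a symmetric random walk and changes sign infinitely often.

## 6 Numerical Evaluation

We evaluate (3) for a common dropout rate $D=1-p$. Define $\tau$ by $\mathbb P(\chi_b>\tau)=p$, and let $H=1/\mathbb E[Z^{-1}\mid Z\ge1]$ for $Z\sim\mathrm{Bin}(N,p)$. As $K\to\infty$,
$$\Lambda\to\frac{2\beta(\tau)\,H}{p+\tau f_b(\tau)/b}.$$
For large $b$ and $N$, this is approximately $6\sqrt2\,\varphi(z)N/\sqrt b$, where $z$ is the $D$-quantile of $\mathcal N(0,1)$. The exponent in Theorem 4(a) thus grows linearly with the number of clients.

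The default budget of [1] corresponds to $D=0.4$. For $b=1$, the limit exceeds 1 from $N=9$ onward. For wide channels, $\Lambda\approx3.3N/\sqrt b$. Table 2 applies this approximation to layer shapes from [1], whose simulations use 100 clients. These are values of a formula, not training measurements.

**TABLE 2. Approximate thresholds at 40% dropout.**

| Layer | $b$ | Critical $N$ | $\Lambda$ at $N=100$ |
|---|---|---|---|
| FC(784, 100) | 784 | 9 | 12 |
| FC(1024, 500) | 1024 | 10 | 10 |
| Conv(512, 512, kernel 3) | 4608 | 21 | 5 |

## 7 Related Work

### 7.1 Biased Sparsification in FL

Beznosikov *et al.* showed that distributed Top-1 gradient descent can diverge on strongly convex quadratics [6]. Ajalloeian and Stich bounded the error of biased gradient methods in terms of the size of the bias [7]. Zhou *et al.* proved convergence to a neighborhood for sub-model training, under assumptions on parameter coverage and gradient noise [8]. These works do not identify a constrained limit. In our setting, coverage is high and Top-$k$ selection succeeds, but an index equivalent to it as $\eta\to0$ solves another problem.

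### 7.2 Regularization by Masks

Yan *et al.* showed that the curvature penalty of independent random masks is divided by the number of clients [4]. They also noted that perturbations of the mean survive averaging. The barrier found here is such a perturbation. That selection shifts a mean by a covariance is Price's identity [10]. The gradient term in (2) rests on the symmetric-noise pairing that Chen *et al.* used for gradient clipping [9].

### 7.3 Sign Dynamics

Gadhikar and Burkholz studied the value of sign changes in sparse training [12]. Reparameterizations such as Powerpropagation suppress them by shrinking the updates of small weights [11].

The closest work is that of Sakai and Ichikawa [5]. They proved a geometric tail for the number of effective sign flips over a finite horizon, under bounded updates and a re-entry condition. They also added a logarithmic barrier to the loss in order to preserve signs. In FedDD the barrier comes from selection alone, and Theorem 4 gives a sharp criterion over an infinite horizon. Its proof uses Lamperti's Lyapunov functions [13]. The window argument for Theorem 3 follows the ODE method for projected algorithms [14].

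## 8 Conclusion

The importance index of FedDD imposes sign constraints that persist as the learning rate vanishes. We identified the resulting optimization problem, the order of the barrier height and the critical number of clients.

The analysis assumes Gaussian variation, weak gradients, fixed dropout rates and one local step per round. The constants in Theorem 2 are large, and we have not measured the effect on trained networks. The case $\Lambda=1$ remains open, as do versions of Theorems 3 and 4 for $h>1$.

## Appendix A: Proof of Theorem 2

Here $c$ and the constants in $O(\cdot)$ depend only on $b,h,D_0$. Let $R$ be a sufficiently large integer, and put $\ell=R^{1/10}$ and $\varepsilon=R^{-3/2}$.

Define $\tau_n$ by $\mathbb P(\chi_b>\tau_n)=p_n$. These numbers lie in a fixed compact subset of $(0,\infty)$. Hence $\bar p=\frac1N\sum_np_n\ge D_0$ and $\bar\beta=\frac1N\sum_n\beta(\tau_n)\ge c$.

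Let $\mathcal V=\{-1,-1+1/R,\dots,1\}$. For $v\in\mathcal V^b$ and $x=r\omega\in\mathbb R^b$ with $r=\|x\|$, define the auxiliary index
$$J_v(x)=r+\frac{\min(r,\ell)^2}{R}\,g_v(\omega),\qquad g_v(\omega)=\sum_iv_i\omega_i^3.$$
For $v\in\mathcal V^d$, write $J_{n,k}=J_{v_k}(\xi_{n,k})$, where the subscript $k$ denotes restriction to channel $k$. Call the pair $(n,k)$ *wild* if $\|\xi_{n,k}\|>\ell$. Put
$$A_{n,k}=\mathbf 1\{J_{n,k}>\tau_n\},\qquad U_{n,k}=\mathbf 1\{|J_{n,k}-\tau_n|\le3\varepsilon\text{ or }(n,k)\text{ is wild}\}.$$
Call client $n$ *regular for $v$* if
$$\#\{k:J_{n,k}>\tau_n+\varepsilon\text{ or wild}\}<K_n<\#\{k:J_{n,k}>\tau_n-\varepsilon\text{ and not wild}\}.\tag{4}$$

We use two lemmas.

**Lemma 1.** For suitable $K_0$ and $N_0$, the following holds with probability at least $1-\delta$, for all $v\in\mathcal V^d$. At most $N/R^2$ clients are irregular, and for all $k$ and $j\in k$,
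$$\frac1N\sum_nA_{n,k}=\bar p+O(\varepsilon),\qquad \frac1N\sum_nA_{n,k}\xi_{n,j}=\frac{\bar\beta v_j}R+O(\varepsilon),\qquad \frac1N\sum_nU_{n,k}(1+\|\xi_{n,k}\|)=O(\varepsilon).\tag{5}$$

**Lemma 2.** On that event, suppose that all clients hold $w^0$ with $\min_j|w_j^0|\ge R$. Then, for $1\le t\le h$, each channel is uploaded by $(\bar p+O(\varepsilon))N$ clients, and
$$w_j^t-w_j^{t-1}=\frac{\bar\beta}{\bar p\,w_j^0}+O(\varepsilon).\tag{6}$$

***Proof* of Lemma 1.** The function $J_v$ is increasing in $r$. For $|y-\tau_n|\le3\varepsilon$, the inequality $J_v>y$ is equivalent to
$$r>y-y^2g_v(\omega)/R+O(R^{-2}).$$
For a standard Gaussian vector, $r$ and $\omega$ are independent. Moreover $\mathbb E\omega_j=\mathbb Eg_v=0$ and $\mathbb E[\omega_jg_v]=3v_j/(b(b+2))$. Expanding the radial integrals gives
$$\mathbb P(J_v>y)=\mathbb P(\chi_b>y)+O(R^{-2}),\qquad \mathbb E[\xi_j;J_v>y]=\frac{\beta(y)v_j}R+O(R^{-2}).\tag{7}$$
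Also $\mathbb E[1+r;\,r>\ell]=O(R^{-2})$. Hence (5) holds in expectation.

Each average in (5) has independent, uniformly sub-Gaussian terms and depends on $v$ only through $v_k$. The probability that any of them deviates from its mean by more than $\varepsilon$ is therefore at most
$$2K(b+2)(2R+1)^b\exp(-c\varepsilon^2N).$$

Now fix $v$. By (7), the indicators in the two counts of (4) have means at most $p_n-c\varepsilon$ and at least $p_n+c\varepsilon$, respectively. By Hoeffding's inequality, a client is irregular with probability at most $2\exp(-c\varepsilon^2K)$. Clients are independent, so the probability that some $v$ has more than $N/R^2$ irregular clients is at most
$$(2R+1)^{Kb}\,4^N\exp(-cKN/R^5).$$
This is at most $\exp(-N)$ once $K$ and $N$ exceed constants depending on $R$. Taking $N_0$ large makes the two failure probabilities sum to at most $\delta$. ∎

***Proof* of Lemma 2.** Choose $v\in\mathcal V^d$ with $|v_j-R/w_j^0|\le1/R$ for all $j$. We argue by induction on $t$. From (6) in earlier rounds we use only that the global steps were at most 1 in absolute value, so the constants do not accumulate.

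A local weight equals an earlier global weight plus at most $h$ local updates. Therefore
$$|w_{n,j}^t-w_j^0|\le h(|\xi_{n,j}|+2),\qquad|\hat w_{n,j}^t-w_j^{t-1}|\le h(|\xi_{n,j}|+2).\tag{8}$$

Suppose $(n,k)$ is not wild. For $j\in k$, (8) gives $1/w_{n,j}^t=v_j/R+O(\ell/R^2)$. So the vector whose norm is $I_{n,k}^t$ equals $x+z+O(\ell^3/R^2)$, where $x=\xi_{n,k}$ and $z_j=v_jx_j^2/R$. Since
$$0\le\|x+z\|-\|x\|-\langle\omega,z\rangle\le\frac{\|z\|^2}{2\|x\|}\le\frac{\ell^3}{R^2},$$
we obtain $|I_{n,k}^t-J_{n,k}|\le\varepsilon$ for large $R$.

Now let $n$ be regular and $U_{n,k}=0$.

- If $J_{n,k}>\tau_n+3\varepsilon$, every channel whose index is at least $I_{n,k}^t$ belongs to the first set in (4). So $k$ is uploaded.
- If $J_{n,k}<\tau_n-3\varepsilon$, every channel in the second set has a larger index. So $k$ is not uploaded.

Thus $M_{n,k}^s=A_{n,k}$ for all $s\le t$. If $A_{n,k}=1$, the client began round $t$ with the global value of channel $k$, and so $\hat w_{n,j}^t-w_j^{t-1}=\xi_{n,j}+O(R^{-2})$.

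It remains to bound the other clients' contribution. By (5) and (8), those with $U_{n,k}=1$ contribute $O(\varepsilon)$ to the averages below. The remaining irregular clients contribute $O(\ell/R^2)=O(\varepsilon)$. Hence
$$\frac1N\sum_nM_{n,k}^t=\bar p+O(\varepsilon),\qquad\frac1N\sum_nM_{n,k}^t(\hat w_{n,j}^t-w_j^{t-1})=\frac{\bar\beta}{w_j^0}+O(\varepsilon).$$
Division gives (6), whose right-hand side is at most 1 in absolute value for large $R$. ∎

***Proof* of Theorem 2.** If $R\le|w_j^0|\le R+h$, the main term in (6) has size at least $c/R$ and dominates the error. Weight $j$ then moves away from zero throughout the period. If $|w_j^0|>R+h$, it moves by at most $h$ in total. In both cases it keeps its sign, and $|w_j^t|\ge R$. The broadcast restores the hypothesis of Lemma 2, so the argument repeats in every period. ∎

## Appendix B: Proof of Theorem 3

We use the notation of Section 4. The positive constants $c,C,B,b_0$ depend only on $D_0$.

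**Lemma 3.** Let $\|e\|_\infty\le b^{-1/2}$, and let $|w_i|\ge b^{1/4}$ outside channel $k$.

(a) If $|w_i|\ge b^{1/4}$ also inside $k$, then $\mathbb P(Y\le B)\ge c$ and $\mathbb P(1/B\le Y\le B)\ge c/\sqrt b$. This includes the case $1/w=0$.

(b) If $b\ge b_0$ and all weights in $k$ equal the same $x>0$, then $\mathbb P(Y=0)\ge c$ and $\rho\le Cb^{-3/4}$.

**Lemma 4.** Fix $K$ and $b$, and let $u_n=\xi_n+e$. As $N\to\infty$, the deviations of $\frac1N\sum_nM_{n,k}$ and $\frac1N\sum_nM_{n,k}u_{n,j}$ from their means tend to zero in probability. This holds for the supremum over $\|e\|_\infty\le1$ and $1/w\in\mathbb R^d$, at a rate independent of the dropout rates.

***Proof* of Lemma 3.** The variables $T_i=q_{w_i}(u_i)^2$ satisfy
$$\mathbb ET_i=1+e_i^2+\frac{6e_i+2e_i^3}{w_i}+\frac{3+6e_i^2+e_i^4}{w_i^2}\ \ge\ 1+\frac2{w_i^2}-\frac{16}b.\tag{9}$$
For $|w_i|\ge1$, compactness in $(e_i,1/w_i)$ shows that their variances lie in $[c,C]$ and their third moments are bounded. By the Berry–Esseen theorem, a sum of $m$ such variables has a distribution function within $C/\sqrt m$ of the Gaussian one with the same mean and variance.

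For $|w_i|\ge b^{1/4}$ we have $\mathbb ET_i=1+O(b^{-1/2})$. Thus $\mathbb E(I_{k'}^2-b)^2\le Cb$ for $k'\ne k$. At least $D_0K$ of these indices lie weakly on each side of $\Theta$, so
$$\mathbb E(\Theta^2-b)^2\le Cb.\tag{10}$$
In particular, $|\Theta^2-b|\le C\sqrt b$ with probability at least $1/2$.

(a) Let $b\ge b_0$, and condition on such a value of $\Theta$. The sum $S$ has mean $b+O(\sqrt b)$ and variance of order $b$. The Gaussian approximation gives $\mathbb P(S\ge\Theta^2)\ge c$. When $B^2\le\sqrt b$, it also gives
$$\mathbb P(\Theta^2-B^2\le S\le\Theta^2-1)\ge\frac{c(B^2-1)-C}{\sqrt b}.$$
Choose $B$ so that the numerator exceeds 1, and then choose $b_0$ large.

For $b<b_0$, the laws of the indices form a compact family with no atom at zero. So there is $\theta\in(0,1)$ with $\mathbb P(I_{k'}\notin[\theta,1/\theta])\le D_0/2$. Markov's inequality, applied to the number of such channels, gives $\mathbb P(\theta\le\Theta\le1/\theta)\ge1/2$. Independently, $\mathbb P(S\le\theta^2/2)\ge c$. Hence $\mathbb P(\theta/2\le Y\le1/\theta)\ge c/2$, and it suffices to enlarge $B$.

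(b) Split $S=S_1+S_2$ into independent sums of at least $b/2-1$ terms each. By (9),
$$\mathbb ES_i\ge\frac b2-9+\frac b{2x^2},$$
and $\operatorname{Var}S_i\le Cb(1+x^{-4})$. Chebyshev's inequality and (10) give
$$\mathbb P(S_i\le\Theta^2/2)\le C(1+x^4)/b,\qquad i=1,2.\tag{11}$$
If $Y>0$, one of these two events occurs. For $x\le1$, Theorem 1(ii) then gives $\rho\le\mathbb P(Y>0)\le C/b$, and both claims follow.

Let $x\ge1$. Since $\mathbb ES\ge b-18$, the Gaussian approximation gives $\mathbb P(Y=0)\ge c$ as before. It also shows that $S_{3-i}$ falls in any given unit interval with probability at most $C/\sqrt b$. Conditioning on $(\Theta,S_i)$ and using (11), we obtain for each integer $m\ge0$
$$\mathbb P(m<Y^2\le m+1)\le\frac C{\sqrt b}\min\Big(1,\frac{x^4}b\Big).$$
Summing over $m$ with Theorem 1(ii) yields
$$\rho\le\frac C{x\sqrt b}\min\Big(1,\frac{x^4}b\Big)\le Cb^{-3/4}.\qquad∎$$

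***Proof* of Lemma 4.** We use the following uniform law of large numbers [15, Sections 2.4 and 2.6]. For a suitably measurable VC class $\mathcal C$ and an integrable function $g$, the empirical means of $g\mathbf 1_A$ over i.i.d. samples converge in $L^1$, uniformly over $A\in\mathcal C$.

Fix $K_n$. The event that $k$ is uploaded under every tie-break is a fixed Boolean combination of polynomial inequalities of degree at most 4 in $\xi_n$. So is the event that $k$ is uploaded under some tie-break. As $(e,1/w)$ varies, these events form semialgebraic VC classes.

The two events have equal probability and sandwich $M_{n,k}$. Apply the uniform law with $g=1$, $g=\xi_j$ and $g=|\xi_j|$. Finally, group the clients by the value of $K_n$. There are fewer than $K$ groups, and each contributes an expected error $o(N)$ to the sums. ∎

***Proof* of Theorem 3(a).** By reflection, assume that $\Omega$ is the nonnegative orthant. The updates are $u_n=\xi_n+e$ with $e=-\nabla F(W^t)/\sigma-\bar\xi$.

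By Lemma 3(a) and Theorem 1, there are $a_0>0$ and $R_0\ge1$, depending only on $D_0$, with the following property. If $\min_iw_i\ge R:=R_0b^{1/4}$ and $\|e\|_\infty\le b^{-1/2}$, then every client has
$$a,\ \mathbb EM\in[a_0,1],\qquad\frac c{\sqrt b\,w_j}\le\rho\le\frac C{w_j}.$$

Fix a small $\varepsilon>0$ and let $\eta\le\varepsilon^3$, so that $\min_iw_i^0\ge R$. From now on, the constants in $O(\cdot)$ may depend on the problem, but not on $\varepsilon$, $\eta$ or $N$. For large $N$, with probability at least $1-\delta$, both $\|\bar\xi\|_\infty$ and the deviations in Lemma 4 are at most $\varepsilon$. On this event, as long as $\min_iw_i^t\ge R$,
$$W_j^{t+1}-W_j^t=\eta\big[-a_j^t\,\partial_jF(W^t)+r_j^t+O(\varepsilon)\big],\tag{12}$$
where
$$a_0\le a_j^t\le\frac1{a_0},\qquad\frac{c\sigma}{\sqrt b\,w_j^t}\le r_j^t\le\frac{C\sigma}{w_j^t}.$$

*Invariance.* If $R\le w_j^t\le2R$, the bracket in (12) is at least
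$$\sigma b^{-3/4}\Big(\frac c{2R_0}-\frac{c_0}{a_0}\Big)-O(\varepsilon).$$
This is positive for small $c_0$ and $\varepsilon$. If $w_j^t>2R$, then $w_j$ decreases by at most $c_0/a_0+O(\varepsilon)\le1$. So $\min_iw_i^t\ge R$ for all $t$, and no sign changes.

*Convergence.* Divide time into windows of $\lceil\varepsilon/\eta\rceil$ rounds, and put $s=\eta\lceil\varepsilon/\eta\rceil\in[\varepsilon,2\varepsilon]$. Consider a window that starts at $W$ and ends at $W'$. Put $G=\nabla F(W)$ and $P=(W-a_0sG)_+$. Within the window, the iterates move by $O(\varepsilon)$ and the gradient is $G+O(\varepsilon)$.

- If $G_j\le0$, then $r_j^t\ge0$ gives $W_j'\ge P_j-O(\varepsilon^2)$.
- Suppose $G_j>0$. Whenever $W_j^t\ge\varepsilon^2$, we have $r_j^t=O(\varepsilon)$, so the step is at most $\eta(-a_0G_j+O(\varepsilon))$. Sum from the last round with $W_j^t<\varepsilon^2$, or from the start if there is none. This gives $W_j'\le P_j+O(\varepsilon^2)$.

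By smoothness,
$$F(W')\le F(W)+\langle G,P-W\rangle+O(\varepsilon^2).$$

Let $W^*$ minimize $F$ over $\Omega$, and put $\Gamma=F(W)-F(W^*)$. Suppose that $W$ lies in $\{F\le F(W^0)+1\}$, and let $A$ be the diameter of this set. The point $P$ minimizes
$$\langle G,X-W\rangle+\frac{\|X-W\|^2}{2a_0s}$$
over $X\in\Omega$. Compare it with $X=W+\theta(W^*-W)$, where $\theta=a_0s\Gamma/A^2\le1$ for small $\varepsilon$. Convexity gives
$$F(W')\le F(W)-\frac{a_0s\,\Gamma^2}{2A^2}+O(\varepsilon^2).$$

Thus $\Gamma$ falls by at least $\varepsilon^2$ per window while it exceeds a suitable multiple of $\sqrt\varepsilon$. It changes by $O(\varepsilon)$ within any window. So the iterates stay in the sublevel set, and eventually $\Gamma=O(\sqrt\varepsilon)$. Choose $\varepsilon$ so that this is at most $\zeta$. ∎

***Proof* of Theorem 3(b).** For delta selection, (12) holds on all of $\mathbb R^d$ with $r_j^t=0$. Repeat the convergence argument with $\Omega=\mathbb R^d$ and $P=W-a_0sG$. ∎

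***Proof* of Theorem 3(c).** Let $\gamma=C_0b^{-3/4}$ and $F(W)=\gamma\sigma\sum_{j\in k}W_j$ for one channel $k$. Consider the deterministic iteration
$$w_j\mapsto w_j+\mathbb E[Mu_j]/\mathbb EM,\qquad e=-\nabla F/\sigma.$$
Weights outside $k$ have $e_j=0$. By (2) they never decrease, so they remain at least $b^{1/4}$. By symmetry, the weights in $k$ share one value $x$.

Choose $C_0$ large, and then $b_1\ge b_0$ so that $\gamma\le b^{-1/2}$. While $x>0$, Lemma 3(b) and Theorem 1(i) give
$$\mathbb E[Mu_j]\le-c\gamma+Cb^{-3/4}\le-c\gamma/2.$$
Hence $x\le0$ after finitely many rounds.

At vectors without zero entries, $\mathbb EM$ is positive and the iteration is continuous in $(w,e)$. By Lemma 4, the FedDD iterates over these finitely many rounds therefore converge in probability to the deterministic ones. This proves the claim if the final $x$ is negative.

If the final $x$ is zero, one more round suffices. As the weights in $k$ tend to zero, the upload probability of $k$ tends to 1 and the step tends to $-\gamma$. ∎

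## Appendix C: Proof of Theorem 4

Constants may now depend on $N,K,b$, the dropout rates and $\kappa$. Let $X_j$ be the next increment of $w_j$. Expectations of increments are conditional on the past.

**Lemma 5.** As $\gamma\to0$ and $\min_i|w_i|\to\infty$,
$$\operatorname{sgn}(w_j)\,\mathbb EX_j=\frac{\mu+o(1)}{|w_j|}+O(\gamma),\qquad\mathbb EX_j^2=\nu+o(1).$$
Moreover, $X_j$ has uniformly Gaussian tails for $\gamma\le1$.

**Lemma 6.** Let $\gamma=0$ and $R>2$. Each of the following events has probability bounded below by a positive constant, uniformly over the stated starting points.

(a) From any point, the process reaches $\{\min_i|w_i|\ge R\}$ within $K$ rounds.

(b) From a point with $\min_i|w_i|<R$, a sign changes in the next round.

(c) From a point with $\min_i|w_i|\ge R$, $|w_1|$ increases by at least 1 in the next round.

***Proof* of Lemma 5.** Write $M_n$ for the upload indicators of the channel of $j$, and put $\tilde Z_n=\sum_{n'\ne n}M_{n'}$. Then
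$$X_j=\sum_n\frac{M_nu_{n,j}}{1+\tilde Z_n},\qquad|X_j|\le\max_n|u_{n,j}|.$$
This gives the tail bound. Clients are independent, so
$$\mathbb EX_j=\sum_n\mathbb E[M_nu_{n,j}]\,\mathbb E(1+\tilde Z_n)^{-1}.$$

In the stated limit, the masks converge almost surely to those of delta selection with $e=0$. Thus $\tilde Z_n$ converges in law to $Z_n$, and Theorem 1 gives the first moment.

By dominated convergence, $\mathbb EX_j^2$ tends to its value under delta selection. There the cross terms vanish, since changing the sign of one $\xi_{n,j}$ changes no mask. The diagonal terms sum to $\nu$. ∎

***Proof* of Lemma 6.** The weights are almost surely nonzero at all times. Call a channel *high* if all its weights have $|w_j|\ge R$, and *low* otherwise. A high channel whose updates satisfy $|u_j|\le1$ has index at most $2\sqrt b$. In each case below, we confine all clients' updates to a box whose probability is bounded below.

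(a) Take $u_j\in\operatorname{sgn}(w_j)[R,R+1]$ on low channels and $u_j\in\operatorname{sgn}(w_j)[0,1]$ on high ones. Low channels then have index at least $R\sqrt b$. So at least one of them is uploaded and becomes high, while high channels stay high. Repeat at most $K$ times.

(b) Put $A=2R+3\sqrt b$. Take $u_j\in-\operatorname{sgn}(w_j)[A,A+1]$ where $|w_j|<R$, and $|u_j|\le1$ elsewhere. Low channels have index at least $A$. So one of them is uploaded, and its small weights change sign.

(c) Take $u_j\in\operatorname{sgn}(w_j)[3,4]$ on the channel of weight 1, and $|u_j|\le1$ elsewhere. That channel is then uploaded. ∎

***Proof* of Theorem 4(a).** Let $V(x)=\max(x,1)^{-\kappa}$ and $x_j=\operatorname{sgn}(w_j^0)\,w_j$. Suppose that all $x_i\ge R$, and let $x_j'$ be the next value of $x_j$. Apply Taylor's formula on $\{|X_j|\le x_j/2\}$ and the tail bound on the complement. By Lemma 5,
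$$\mathbb EV(x_j')-V(x_j)=\kappa x_j^{-\kappa-2}\Big[-\frac\nu2(\Lambda-1-\kappa)+o(1)+O(\gamma x_j)\Big].$$
For $R$ large and $\gamma$ at most a small constant $\gamma_0$, this is at most $x_j^{-\kappa-2}(-c+C\gamma x_j)$. That expression is positive only when $x_j>c/(C\gamma)$, so it is always at most $C'\gamma^{\kappa+2}$.

Stop the process when some $x_j$ first falls below $R$. At that time $\sum_jV(x_j)\ge R^{-\kappa}$. Optional stopping gives
$$\mathbb P(\text{stopped by round }T)\le R^\kappa\Big(\sum_j|w_j^0|^{-\kappa}+C'dT\gamma^{\kappa+2}\Big).$$
No sign changes before the stopping time. If $\gamma>\gamma_0$ or some $|w_j^0|<R$, the claimed bound is trivial after enlarging its constant. ∎

***Proof* of Theorem 4(b).** Let $\Lambda>1$. By part (a), there is $R'$ such that, from any point with $\min_i|w_i|\ge R'$, no further sign changes with probability at least $1/2$. By Lemma 6(a), the conditional probability of finitely many sign changes is then bounded below by a positive constant at all times. Lévy's zero–one law shows that this event has probability 1.

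Let $\Lambda<1$, and put $V(x)=\log\max(|x|,1)$. The same expansion gives
$$\mathbb EV(w_1+X_1)-V(w_1)=\frac{\nu(\Lambda-1)+o(1)}{2w_1^2},$$
which is negative on $\{\min_i|w_i|\ge R\}$ for large $R$. Stopped on leaving this region, $V(w_1^t)$ is a nonnegative supermartingale, so it converges to a finite limit.

If the process never left the region, $|w_1^t|$ would converge. By Lemma 6(c), this has probability zero. So the process almost surely leaves the region after every visit. By Lemma 6(b) and the conditional Borel–Cantelli lemma, infinitely many sign changes occur. ∎
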